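# The Critical Control Rate for Imitation Learning in Unstable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline imitation of a stabilizing expert in an unknown, nonlinear, possibly unstable control system. Simchowitz, Pfrommer and Jadbabaie showed that in this setting every learner can suffer execution error exponentially larger, in the horizon, than its validation error. We prove that for systems sampled with period $h$, this obstruction is governed by the control rate $1/h$, and we locate the transition. Suppose the expert is $L$-Lipschitz and contracts at rate $\alpha$, and the input Jacobian has Frobenius norm at most $b$. In the limit of fast sampling, the optimal worst-case compounding factor over time $T$ grows as
$$\exp\big((\tfrac12 hL^2b^2-\alpha)_+\,T\big).$$
Above the rate $L^2b^2/(2\alpha)$, an explicit randomized policy has **no horizon dependence, using unmodified demonstrations and no interaction during training**. Below that rate, **every** algorithm and policy class fails. The positive result extends to process noise, and to all stable experts on noiseless fully actuated plants. If both contraction and full actuation are dropped, or if only simple policies are allowed, no control rate suffices.

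## 1 Introduction

Imitation learning (IL) trains a controller from demonstrations. Its central difficulty is compounding error: small mistakes carry the learner to states the demonstrations do not cover, where it makes larger ones. Simchowitz, Pfrommer and Jadbabaie (2025), henceforth SPJ, showed that with continuous actions this growth can be exponential in the horizon.

For stable plants, their lower bound concerns "simple" policies, and action chunking circumvents it (Zhang et al., 2025). For unstable plants it holds against every policy, which suggests that such plants require different data. Yet SPJ also found scalar unstable systems in which randomized or adaptive policies escape. They asked for the precise circumstances in which complex policies help.

Their model leaves out one feature of a robot. A robot evolves in continuous time, and its designer chooses how often the policy observes and acts. Raising this rate lengthens the horizon, measured in steps. It also gives the policy more chances to learn about the plant during the one episode in which it is deployed. This leads to the question:

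> *Can faster feedback replace the data that an offline imitator lacks? If so, exactly how fast must it be?*

### 1.1 Contributions

We consider dynamics $x_{t+1}=x_t+hf_t(x_t,u_t)$ with $m$ inputs and unknown $f$, run for physical time $T$. The quantity $b^2$ is the sum of the squared sensitivities of the actuators, so it is typically of order $m$.

**Contribution 1.** Fast feedback removes compounding error. The policy follows a learned model of the expert, and corrects its deviations with random probes whose size is proportional to the current deviation.

**Informal Version of Theorem 1.** *If $hL^2b^2<2\alpha$ and $h\sqrt m$ is small, execution error is at most a horizon-independent multiple of validation error. The plant may be unstable, underactuated, nonlinear in its input, and noisy.*

**Contribution 2.** The threshold is sharp, including its constant, and so is the growth rate beyond it.

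**Informal Version of Theorem 2.** *If $hL^2b^2>2\alpha$, every algorithm suffers compounding at exponential rate $\frac12hL^2b^2-\alpha$. The policy of Theorem 1 attains this rate.*

**Contribution 3.** For fully actuated plants the expert need not contract, but one of these two hypotheses is needed.

**Informal Version of Theorems 3 and 4.** *A control rate of order $m$ suffices for any stable expert on a fully actuated plant. For one natural family, the critical rate is twice the sum of the unstable exponents. On underactuated plants, an arbitrarily small overshoot in the expert can defeat every control rate.*

**Contribution 4.** The complexity of the policy is necessary.

**Informal Version of Theorem 5.** *Smooth, simply-stochastic policies suffer exponential compounding at all high control rates, even if they may vary with time.*

### 1.2 Proof Intuition

A contracting expert certifies that whenever a deviation is growing, some input can reduce it. The demonstrations do not say which input that is. Each control step, however, lets the learner test one input direction. In $d$ dimensions, a random direction removes about a $1/d$ fraction of the squared deviation. Imitation is therefore a race between instability, which acts per unit of time, and identification, which proceeds per step.

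### 1.3 Related Work

Horizon-free imitation is possible when the expert can be learned in a strong probabilistic metric (Foster et al., 2024). SPJ explain why this fails for deterministic continuous actions. Guarantees for control systems have instead used expert interaction (Ross et al., 2011; Xia et al., 2026), expert derivatives (Pfrommer et al., 2022), or a stabilization oracle (Block et al., 2023).

The closest result is that of Zhang et al. (2025). They use chunking for open-loop stable plants, and noise-injected demonstrations (following Laskey et al., 2017) for unstable ones. Rolling out a learned stable model of the expert is an idea from their chunking analysis, which we reuse. Lazzati et al. (2026) analyze chunked and delayed policies for $1$-Lipschitz dynamics. To our knowledge, no earlier result bounds execution error by a horizon-free multiple of validation error for unknown unstable plants without coverage, modified data or an oracle.

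Probing an unknown plant is a classical idea. Extremum seeking stabilizes systems with unknown control directions by sufficiently fast dithering (Scheinker and Krstić, 2013; Mazenc et al., 2024). Ornik et al. (2017) identify local dynamics from short bursts of inputs. Our probes are of the simultaneous-perturbation type (Spall, 1992), and our correctability condition is a constant-metric form of control contraction (Manchester and Slotine, 2017). We claim none of these ideas. What is new is the exact rate they require, its optimality over all policies, and the resulting guarantee for IL.

Limits on sampled-data feedback under uncertainty were studied by Xue and Guo (2002). Theorem 3(b) resembles the data-rate theorem (Nair and Evans, 2004), although our observations have unlimited precision. Our main lower bound builds on the random rotations of SPJ, the hidden directions of Chen and Hazan (2021), and invariance arguments for matrix-vector queries (Simchowitz et al., 2018).

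### 1.4 Organization

Section 2 gives definitions, Section 3 the results, and Section 4 the calculation behind the threshold. Section 5 discusses limitations. The Addendum states detailed versions of Theorems 1 and 2, and the Appendix contains the remaining proofs.

## 2 Preliminaries

States $x_t\in\mathbb R^d$ and inputs $u_t\in\mathbb R^m$ evolve by
$$x_{t+1}=x_t+hf_t(x_t,u_t)+\sqrt h\,\Sigma w_t,\qquad 0\le t<H,\quad T:=hH,$$
where $h\in(0,1]$ and the $w_t$ are independent standard Gaussians. The case $h=1$, $\Sigma=0$ contains the setting of SPJ. The learner knows the range of $\Sigma$. We write $\sigma_\Sigma$ for the least nonzero singular value of $\Sigma$, with $1/\sigma_\Sigma=0$ if $\Sigma=0$. All lower bounds have $\Sigma=0$.

Each episode begins with a random initial state $x_0$ and an observed context $z$, such as a goal. All maps may depend on $z$, and we suppress this dependence. An **instance** consists of $f$ and a deterministic expert $u_t=\pi^\star_t(x_t)$, differentiable in the state. We write $(x_t^\star,u_t^\star)$ for the expert trajectory and
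$$f^{\rm cl}_t(x):=f_t(x,\pi_t^\star(x)),\qquad A_t:=\nabla_xf_t(x_t^\star,u_t^\star),\qquad B_t:=\nabla_uf_t(x_t^\star,u_t^\star).$$

An IL algorithm receives $n$ independent expert trajectories and returns a policy, which may be randomized and history-dependent. The policy is evaluated on one fresh episode. Unmarked norms are Euclidean or operator norms.

**Definition 2.1 (Regularity).** Let $M\ge1$. An instance is *$M$-regular with authority $b$* if $f_t$ and $\nabla f_t$ are $M$-Lipschitz in $(x,u)$ and, almost surely,
$$\|B_t\|_{\rm F}\le b,\qquad \mathbb E\big[\|B_{t+1}-B_t\|^2\mid z,x^\star_{0:t}\big]\le M^2h .$$

One can always take $b=M\sqrt m$. The last condition allows $B_t$ to vary as roughly as a diffusion. Along a smooth deterministic trajectory, its left side is $O(h^2)$.

### 2.1 Control-Theoretic Stability

**Definition 2.2 (Stability).** Let $C\ge1$ and $0<\alpha\le1/h$. A drift $(F_t)$ is *$(C,\alpha)$-stable* if, for all $s\le t$, the flow of $x_{i+1}=x_i+hF_i(x_i)$ from step $s$ to step $t$ is $C(1-\alpha h)^{t-s}$-Lipschitz. An expert is $(C,\alpha)$-stable if $f^{\rm cl}$ is, and *contracting* if $C=1$.

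This is exponential incremental stability, measured in physical time. The experts in the unstable lower bound of SPJ (their Theorem 4) are contracting. We never assume open-loop stability.

### 2.2 Compounding Error

An **$(M,C,\alpha)$-model** is a pair $(\hat\pi_t,\hat f_t)$ of $M$-Lipschitz functions of the state, with $\hat f$ being $(C,\alpha)$-stable. Its **validation error** is given by
$$\mathsf R_{\rm val}^2:=\mathbb E\sum_{t<H}h\Big(\|\hat\pi_t(x_t^\star)-u_t^\star\|^2+\|\hat f_t(x_t^\star)-f_t^{\rm cl}(x_t^\star)\|^2\Big).$$
This is a one-step regression error on the demonstrations, with labels $u_t^\star$ and $(x^\star_{t+1}-x_t^\star)/h$. A *proper* learner returns $(\pi^\star,f^{\rm cl})$ for some instance in the family under consideration.

The distance between two trajectories is
$$\max_t\|x_t-x_t'\|+\Big(\sum_{t<H}h\big(\|x_t-x_t'\|^2+\|u_t-u_t'\|^2\big)\Big)^{1/2}.$$
The **execution error** $\mathsf R_{\rm exec}$ of a policy is its largest excess expected cost over the expert, among $[0,1]$-valued costs that are $1$-Lipschitz for this distance.

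**Definition 2.3 (Compounding).** A family of instances *compounds at rate $\Lambda$* if, for all $n\ge1$ and $T\ge2$:

- (a) some proper learner has $\mathbb E\,\mathsf R_{\rm val}\le Kn^{-2}$ on every instance;
- (b) for every IL algorithm, there is an instance on which it incurs cost at least $c\min\{1,n^{-2}e^{\Lambda T}\}$ with probability at least $1/16$.

The cost is known to the learner, has the form $\min\{1,\max_{t\ge t_0}\|x_t\|\}$, and vanishes on all expert trajectories. Thus (b) also bounds $\mathbb E\,\mathsf R_{\rm exec}$ from below.

In every theorem, the positive constants $c,K,h_0$ depend only on the parameters fixed in its first sentence. They never depend on $n,H,h,d$ or $m$.

## 3 Main Results

### 3.1 Fast Feedback Removes Compounding Error

**Definition 3.1 (Probing Policy).** The policy takes a model and parameters $k>0$, $\eta\in(0,\frac12]$, $\theta\in(0,1)$ and $M$. Put
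$$N=\lceil1/\eta\rceil,\qquad \ell=N-1,\qquad G=2k/(1-\eta).$$
Let $P$ be the orthogonal projection onto the range of $\Sigma$, and let $Q=I-P$. The policy maintains a reference state
$$\hat x_0=x_0,\qquad \hat x_{t+1}=Px_{t+1}+Q\big(\hat x_t+h\hat f_t(\hat x_t)\big),$$
sets $\delta_t=x_t-\hat x_t$, and plays $u_t=\hat\pi_t(\hat x_t)+v_t$. Time is divided into blocks of $N$ steps. In a block starting at step $t$, with $\delta=\delta_t$, the corrections are as follows.

1. **Probe.** For $0\le i<\ell$, draw a fresh uniform $\xi_i\in\{\pm1\}^m$ and set $v_{t+i}=\|\delta\|\xi_i/\theta$. Let $\hat s_i$ be
$$\frac{\theta\,\langle\delta,\ \delta_{t+i+1}-\delta_{t+i}\rangle}{h\|\delta\|},$$
clipped to magnitude at most $M\sqrt m\|\delta\|$.
2. **Undo and correct.** Set $v_{t+\ell}=-\sum_{i<\ell}(\|\delta\|/\theta+G\hat s_i)\,\xi_i$.

If $\delta=0$, all $\hat s_i$ and $v_{t+i}$ are zero.

**Theorem 1.** *Fix $\alpha,L,\kappa,\eta>0$ and $M\ge1$. Consider an $M$-regular instance with authority $b$ whose expert is $L$-Lipschitz and $(1,\alpha)$-stable. Suppose that*
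$$hL^2b^2\le\kappa\qquad\text{and}\qquad h\sqrt m\le c .$$
*Then, with parameters depending only on the fixed constants, the probing policy built from any $(M,1,\alpha)$-model satisfies, for every horizon,*
$$\mathsf R_{\rm exec}\le Km^2(1+1/\sigma_\Sigma)\;e^{(\kappa/2-\alpha+\eta)_+T}\;\mathsf R_{\rm val}.$$

If $\kappa<2\alpha$, a small $\eta$ removes the exponential factor entirely. Since $b^2\le M^2m$, a control rate of order $m$ is always enough.

### 3.2 Below the Critical Rate, Every Policy Fails

**Theorem 2.** *Fix $\alpha,L,\eta>0$ and $\kappa>2\alpha$. There is an $M$ such that, for every $h\le h_0$, some family of instances has the following properties.*

- *(a) Its instances are $M$-regular, with $hL^2b^2\le\kappa$ and $m\le2/(\kappa h)$. Its experts are $L$-Lipschitz and $(1,\alpha)$-stable.*
- *(b) It compounds at rate $\kappa/2-\alpha-\eta$.*

Here $h\sqrt m\to0$ as $h\to0$. Theorem 1 therefore applies to the same family, and the two exponents agree up to $2\eta$.

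### 3.3 Full Actuation Replaces Contraction, and One of Them Is Needed

Call a plant *$\sigma$-actuated* if $B_tB_t^\top\succeq\sigma^2I$. Call it *$\sigma$-mechanical* if $x=(q,p)$ and $f=(p-q,f^{(2)})$, with $\nabla_uf^{(2)}(\nabla_uf^{(2)})^\top\succeq\sigma^2I$. The latter is a fully actuated second-order system in the coordinates $(q,q+\dot q)$.

**Theorem 3.** *Fix $a,\sigma,\alpha>0$, $\eta\in(0,1)$ and $M,C\ge1$, and let $\Sigma=0$.*

*(a) Consider an $M$-regular instance with authority $b$. Suppose that either*

- *it is $\sigma$-actuated, $A_t+A_t^\top\preceq2aI$, $\;2ahb^2/\sigma^2\le1-\eta$ and $h\sqrt m\le c$; or*
- *it is $\sigma$-mechanical and $hm\le c$.*

*Then the probing policy built from any $(M,C,\alpha)$-model has $\mathsf R_{\rm exec}\le Km^2\,\mathsf R_{\rm val}$ for every horizon.*

*(b) For all large $d$, there is a single family of continuous-time systems, with $\nabla_xf=aI_d$ and $B_tB_t^\top=I_d$, whose discretizations behave as follows.*

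- *If $1/h\ge2ad/(1-\eta)$, some algorithm has $\mathbb E\,\mathsf R_{\rm exec}\le Kd^2n^{-2}$ for every horizon.*
- *If $1/h_0\le1/h\le2ad(1-\eta)$, the family compounds at rate $a\eta/2$.*

In (b), the number of demonstrations needed drops from $e^{\Omega(T)}$ to a number independent of $T$ as the control rate crosses $2ad$, twice the sum of the unstable exponents.

**Theorem 4.** *Fix $C>1$. There are $\alpha>0$ and a universal $M$ such that, for every integer control rate $1/h$, some $M$-regular family with $d=4$, $m=2$ and $1$-Lipschitz, $(C,\alpha)$-stable experts compounds at rate $\alpha$.*

### 3.4 Simple Policies Do Not Benefit from Fast Feedback

A policy is *$L'$-simple* if $u_t=\mu_t(x_t)+\zeta_t$, where $\mu_t$ and $\nabla\mu_t$ are $L'$-Lipschitz and the noise sequence $(\zeta_t)$ is drawn without reference to the states. This extends the simple policies of SPJ by allowing dependence on time.

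**Theorem 5.** *Fix $L'\ge1$. For every $h\le\frac12(1+L')^{-2}$, there is a $2$-regular scalar family, with $b=1$ and $2$-Lipschitz, $(1,1)$-stable experts, that compounds at rate $1/4$ for all algorithms returning $L'$-simple policies.*

For small $h$, Theorem 1 gives error $O(n^{-2})$ on this family at every horizon.

## 4 Proof Overview

**The upper bound.** We ignore lower-order terms here. A probe $\xi$ reveals $s=\langle\delta,B\xi\rangle$. The correction $-Gs\xi$ then changes $\mathbb E\|\delta\|^2$ by
$$(-2hG+h^2G^2b^2)\,\|B^\top\delta\|^2 .$$
The best gain removes $\|B^\top\delta\|^2/b^2$ per step.

Put $r=\|B^\top\delta\|/\|\delta\|$. Because the expert contracts, the drift increases $\log\|\delta\|$ at rate at most $Lr-\alpha$. The net rate is therefore at most
$$Lr-\alpha-\frac{r^2}{2hb^2}\;\le\;\frac{hL^2b^2}2-\alpha .$$

To read $s$ accurately, the probes must be much larger than $\delta$, and their energy would swamp this calculation. Undoing them at the end of a block removes that energy and costs only one step in $N$. Directions excited by process noise need no probing, and are handled by a change of measure.

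**The lower bound.** We set every singular value of $B_t$ to the maximizer $r=hLb^2$, and fade between independent random rotations. The demonstrations reveal nothing about these rotations. We track the distance from the state to the span of the directions that the learner has tested. No input can alter this distance, except by adding a uniformly random direction to the span.

## 5 Discussion

Control rate is a resource that can replace corrective demonstrations. SPJ proposed that complex policies can be necessary even for simple experts. Theorems 1, 2 and 5 confirm this for unstable plants, and determine when complexity suffices for contracting experts.

The results have several limits.

- The constant in the threshold is sharp asymptotically. We need $h$ small relative to the slack $\eta$, and the regularity constant in Theorem 2 grows as $\eta\to0$.
- The lower bounds use time-varying dynamics. Some variation is needed in Theorem 2, since a constant input matrix could be identified once and for all.
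- The upper bounds use exact state observations and a model of the expert's next state as well as its action.
- We have not optimized the factor $m^2$.

The sharp trade-off between control rate and sensor noise remains open.

# Addendum: Detailed Statements

## 6 The Upper Bound under Correctability

**Definition 6.1 (Correctability).** For $k>0$ and $\beta\in\mathbb R$, an instance is *$(k,\beta)$-correctable* if, almost surely,
$$\langle y,A_ty\rangle\le-\beta\|y\|^2+k\|B_t^\top y\|^2\qquad\text{for all }t,y. \tag{1}$$

**Lemma 6.2.**

- *(a) An instance with an $L$-Lipschitz, $(1,\alpha)$-stable expert is $(k,\alpha-L^2/(4k))$-correctable for all $k$.*
- *(b) A $\sigma$-actuated instance with $A_t+A_t^\top\preceq2aI$ is $(k,k\sigma^2-a)$-correctable for all $k$.*
- *(c) An $M$-regular, $\sigma$-mechanical instance is $((M+2)^2/(2\sigma^2),\frac12)$-correctable.*

*Proof.* (a) Contraction gives $\|I+h(A_t+B_t\nabla\pi_t^\star)\|\le1-\alpha h$. Hence $\langle y,A_ty\rangle\le-\alpha\|y\|^2+L\|y\|\|B_t^\top y\|$, and Young's inequality applies. Part (b) is immediate. For (c), write $y=(y_1,y_2)$. Then
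$$\langle y,A_ty\rangle\le-\|y\|^2+(M+2)\|y\|\|y_2\|\le-\tfrac12\|y\|^2+\tfrac12(M+2)^2\|y_2\|^2,$$
and $\|B_t^\top y\|\ge\sigma\|y_2\|$. ∎

**Theorem 1.A.** *Fix $\eta\in(0,\frac12]$, $M,C\ge1$ and $\alpha>0$. There is a $\theta$, inverse polynomial in $M$ and $1/\eta$, for which the following holds. Consider an $M$-regular, $(k,\beta)$-correctable instance with authority $b$, where $k,|\beta|\le M$,*
$$2khb^2\le1-\eta,\qquad h\sqrt m\le\theta^2. \tag{2}$$
*Suppose that $\Sigma=0$ or $C=1$. Then the probing policy built from any $(M,C,\alpha)$-model satisfies*
$$\mathsf R_{\rm exec}\le Km^2(1+1/\sigma_\Sigma)\,e^{(2\eta-\beta)_+T}\,\mathsf R_{\rm val},$$
*where $K$ is polynomial in $M,1/\eta,C,1/\alpha$.*

*Deriving Theorems 1 and 3(a).* In each case, enlarge $M$ so that $k,|\beta|\le M$, and apply Theorem 1.A with slack $\eta'$.

For Theorem 1, choose $\eta'\le\frac12$ with $2\eta'+\frac{\kappa}{2(1-\eta')}\le\frac\kappa2+\eta$, and set $k=(1-\eta')L^2/(2\kappa)$. Lemma 6.2(a) gives $\beta=\alpha-\frac{\kappa}{2(1-\eta')}$.

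For $\sigma$-actuated plants, take $\beta=a\eta/2$, $k=(a+\beta)/\sigma^2$ and $\eta'=\min\{\eta,\beta\}/2$. Then $2khb^2\le(1+\eta/2)(1-\eta)\le1-\eta'$.

For mechanical plants, use Lemma 6.2(c) with $\eta'=1/4$ and $b^2=M^2m$. ∎

## 7 The Lower Bound for Isotropic Plants

**Theorem 2.A.** *Fix $a,\alpha,\sigma,\eta>0$. There is an $M$ such that, for every $d$, some continuous-time family with $m=2d$ has*
$$\nabla_xf=aI,\qquad B_tB_t^\top=\sigma^2I,\qquad f^{\rm cl}_t(x)=-\alpha x,$$
*and $(a+\alpha)/\sigma$-Lipschitz experts. For $h\le h_0$, its discretization is $M$-regular and satisfies Definition 2.3(a). If also $h\ge1/(2ad)$, it compounds at rate*
$$a-\frac1{2dh}-\eta .$$

*Deriving Theorems 2 and 3(b).* For Theorem 2, take $a=\kappa-\alpha$, $\sigma=\kappa/L$, $d=\lfloor1/(\kappa h)\rfloor$ and slack $\eta/2$. The experts are $L$-Lipschitz, and $hL^2b^2=h\kappa^2d\le\kappa$. As $h\to0$, we have $1/(2dh)\to\kappa/2<a$, which gives the claim.

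For Theorem 3(b), take $\sigma=1$ and slack $a\eta/2$. The negative half is immediate. The positive half follows from Theorem 3(a) with $b^2=d$, because $h\sqrt m\le1/(a\sqrt{2d})$ is small for large $d$. ∎

# Appendix

## A Tracking with Unknown Actuators

**Proposition A.1.** *Let $(\mathcal G_t)$ be a filtration independent of the probes. Let maps $F_t$ and numbers $\varepsilon_t\ge0$ be adapted to it. Suppose that:*

- *$F_t(0,0)=0$, and $F_t$ and $\nabla F_t$ are $M$-Lipschitz;*
- *$[A_t,B_t]:=\nabla F_t(0,0)$ satisfies (1), $\|B_t\|_{\rm F}\le b$ and $\mathbb E[\|B_{t+1}-B_t\|^2\mid\mathcal G_t]\le M^2h$;*
- *$k,|\beta|\le M$, and (2) holds for a sufficiently small $\theta=1/\mathrm{poly}(M,1/\eta)$.*

*Let $\delta_0=0$ and*
$$\delta_{t+1}=\delta_t+h\big(F_t(\delta_t,v_t)+e_t\big),\qquad\|e_t\|\le\varepsilon_t,$$
*where $v_t$ follows Definition 3.1 and $e_t$ is determined by $\mathcal G_t$ and the probes drawn so far. Let $t_\star$ be the first block start with $\|\delta_t\|>\theta^3/m^2$, or $\infty$ if there is none. Put*
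$$\lambda=(2\eta-\beta)_+,\qquad\mathcal E^2=\mathbb E\sum_{t<H}h\varepsilon_t^2,\qquad W=\mathrm{poly}(M,1/\eta)\,m^2e^{\lambda T}\mathcal E .$$
*Then*
$$\mathbb P[t_\star<\infty]\le W^2,\quad\ \mathbb E\max_{t\le H\wedge t_\star}\|\delta_t\|\le W,\quad\ \mathbb E\!\!\sum_{t<H\wedge t_\star}\!\!h\big(\|\delta_t\|^2+\|v_t\|^2\big)\le W^2 .$$

*Proof.* The symbols $\lesssim$ and $O(\cdot)$ hide polynomials in $M$ and $1/\eta$, but no dependence on $\theta$. By (2),
$$\sqrt h\le\theta,\qquad G^2hb^2\le G\le4M. \tag{3}$$

Consider a block that starts before $t_\star$, and number its steps $0,\dots,\ell$. Condition on the earlier probes and on $\mathcal G_t$ at the start of the block. Let $\|\cdot\|_2$ denote the conditional $L^2$ norm, and set
$$\delta=\delta_0,\quad B=B_0,\quad q=\|B^\top\delta\|^2,\quad\bar\varepsilon=\sum_{i\le\ell}\varepsilon_i,\quad\Delta=\theta\|\delta\|+\|\bar\varepsilon\|_2 .$$
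The variable $\nu=\max_{i\le\ell}\|B_i-B\|$ has $\|\nu\|_2\lesssim\sqrt h$. The probes of this block are independent of all the $A_i,B_i,\varepsilon_i$.

**Step 1: Linearization.** Let $D=\max_{i\le\ell}\|\delta_i-\delta\|$. Only probing steps affect $D$, so
$$D\le h\ell M\big(D+\|\delta\|+\sqrt m\|\delta\|/\theta\big)+h\bar\varepsilon .$$
For small $\theta$ we have $h\ell M\le\frac12$. Together with the clipping of $\hat s_i$, this gives
$$D\lesssim\theta\|\delta\|+h\bar\varepsilon,\qquad\|v_i\|\lesssim m\|\delta\|/\theta\quad(i\le\ell). \tag{4}$$
Write $(\delta_{i+1}-\delta_i)/h=A_i\delta+B_iv_i+\rho_i$. By Taylor's theorem, (4) and $\|\delta\|\le\theta^3/m^2$,
$$\|\rho_i\|\le\varepsilon_i+MD+\tfrac M2\big(\|\delta\|^2+\|v_i\|^2\big)\lesssim\theta\|\delta\|+\bar\varepsilon. \tag{5}$$

**Step 2: Accuracy of the measurements.** Let $s_i=\langle\delta,B\xi_i\rangle$. This lies in the clipping interval, so clipping cannot increase the error of $\hat s_i$. Hence
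$$|\hat s_i-s_i|\lesssim|\langle\delta,(B_i-B)\xi_i\rangle|+(\theta\|\delta\|+\bar\varepsilon).$$
The first term has $L^2$ norm $\lesssim\sqrt h\|\delta\|$. When multiplying by $B_\ell\xi_i$, use $\|B_\ell\xi_i\|\le M\sqrt m$ for the first term and $\mathbb E_{\xi_i}\|B_\ell\xi_i\|^2\le b^2$ for the second. With (2) and (3), we get
$$\|\hat s_i-s_i\|_2\lesssim\Delta,\qquad\sqrt h\,G\,\|(\hat s_i-s_i)B_\ell\xi_i\|_2\lesssim h\sqrt m\|\delta\|+\sqrt h\,Gb\,\Delta\lesssim\Delta. \tag{6}$$

**Step 3: The effect of one block.** We have $\delta_N=\delta+h(X+Y+Z)$, where
$$X=\sum_{i\le\ell}A_i\delta-G\sum_{i<\ell}s_iB\xi_i,\qquad Y=\frac{\|\delta\|}\theta\sum_{i<\ell}(B_i-B_\ell)\xi_i,$$
$$Z=\sum_{i\le\ell}\rho_i-G\sum_{i<\ell}(\hat s_i-s_i)B_\ell\xi_i-G\sum_{i<\ell}s_i(B_\ell-B)\xi_i .$$

The term $Y$ is what remains of the probes after they are undone. By independence, $\mathbb EY=0$ and $\sqrt h\|Y\|_2\lesssim h\sqrt m\|\delta\|/\theta\le\Delta$.

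For $Z$, note that $s_i$ and $\langle\delta,B_\ell\xi_i\rangle$ have $L^2$ norm at most $M\|\delta\|$, and that
$$\|\langle\delta,(B_\ell-B)\xi_i\rangle\|_2\lesssim\sqrt h\|\delta\|,\qquad\|s_i(B_\ell-B)\xi_i\|_2\le\sqrt m\|s_i\|_2\|\nu\|_2\lesssim\sqrt{hm}\|\delta\|.$$
Cauchy–Schwarz, (5) and (6) then give $|\mathbb E\langle\delta,Z\rangle|\lesssim\|\delta\|\Delta$ and $\sqrt h\|Z\|_2\lesssim\Delta$.

For $X$, inequality (1) and the bound $\|B_i^\top\delta\|^2\le q+2M\nu\|\delta\|^2$ give
$$\mathbb E\langle\delta,X\rangle\le N(-\beta\|\delta\|^2+kq)-G\ell q+O(\theta\|\delta\|^2).$$
For a uniform sign vector $\xi$ and $\Gamma\succeq0$, expanding the fourth moments gives
$$\mathbb E[\langle y,\xi\rangle^2\,\xi^\top\Gamma\xi]\le\|y\|^2\operatorname{tr}\Gamma+2y^\top\Gamma y .$$
The vectors $s_iB\xi_i$ are independent with mean $BB^\top\delta$. Taking $y=B^\top\delta$ and $\Gamma=B^\top B$, we obtain $\mathbb E\|\sum_is_iB\xi_i\|^2\le\ell qb^2+O(\|\delta\|^2)$. By (3),
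$$\sqrt h\|X\|_2\le\sqrt{G\ell q}+O(\theta\|\delta\|).$$

Expanding $\|\delta_N\|^2$ and using $\sqrt{G\ell q}\lesssim\|\delta\|$ yields
$$\mathbb E\|\delta_N\|^2\le(1-2hN\beta)\|\delta\|^2+h(2Nk-G\ell)q+O(h)\big(\|\delta\|\Delta+\Delta^2\big).$$
Since $N\eta\ge1$, we have $2Nk\le G\ell$. Also $\|\delta\|\Delta+\Delta^2\lesssim\theta\|\delta\|^2+\|\bar\varepsilon\|_2^2/\theta$. We now fix $\theta$ small enough that
$$\mathbb E\|\delta_N\|^2\le\big(1-2hN(\beta-\eta)\big)\|\delta\|^2+O(h/\theta)\,\mathbb E\bar\varepsilon^2. \tag{7}$$
From here on, hidden constants may include powers of $1/\theta$.

**Step 4: Summing over blocks.** Return to absolute time. Let $U_j=e^{-2\lambda hNj}\|\delta_{jN}\|^2$ and $J=\min\{t_\star/N,\lfloor H/N\rfloor\}$. For small $\theta$ we have $e^{-2\lambda hN}\ge\frac12$. So on $\{j<J\}$, (7) gives
$$\mathbb E_jU_{j+1}\le(1-hN\eta)U_j+O(h)\,\mathbb E_j\bar\varepsilon_j^2,$$
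where $\mathbb E_j$ conditions on the start of block $j$. By optional stopping, every stopping time $S\le J$ satisfies
$$\mathbb EU_S+hN\eta\,\mathbb E\sum_{j<S}U_j\lesssim\mathcal E^2. \tag{8}$$
Stopping at the first crossing of a level $r$ gives
$$\mathbb P\Big[\max_{j\le J}\|\delta_{jN}\|>r\Big]\lesssim e^{2\lambda T}\mathcal E^2/r^2 .$$
The choice $r=\theta^3/m^2$ proves the first claim. Integrating the tail gives $\mathbb E\max_{j\le J}\|\delta_{jN}\|\lesssim e^{\lambda T}\mathcal E$.

Finally, (4) controls the steps inside each block that starts before $t_\star$, including a final incomplete block. Since $\mathbb E\sum_jh^2\bar\varepsilon_j^2\lesssim\mathcal E^2$, the second claim follows from the maximal bound, and the third from (8). ∎

## B Proof of the Upper Bound, Theorem 1.A

Hidden constants may now also depend polynomially on $C$ and $1/\alpha$.

**An ideal rollout.** Draw an expert trajectory and independent probes. Run the policy on the process with $x_0=x_0^\star$ and
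$$x_{t+1}=Px^\star_{t+1}+Q\big(x_t+hf_t(x_t,u_t)\big).$$
If $\Sigma=0$, this is the real rollout. In all cases, $\hat x_t$ is measurable with respect to $\mathcal G_t=\sigma(z,x^\star_{0:t})$. Put
$$\zeta_t=\hat x_t-x_t^\star,\qquad\mu_t=\|\hat\pi_t(x_t^\star)-u_t^\star\|+\|\hat f_t(x_t^\star)-f_t^{\rm cl}(x_t^\star)\| .$$
We claim that
$$\|\zeta_t\|\le C\sum_{s<t}(1-\alpha h)^{t-1-s}h\mu_s. \tag{9}$$
If $\Sigma=0$, let $\hat\Phi$ be the flow of the model. Then (9) follows from the identity
$$x_t^\star-\hat x_t=\sum_{s<t}\Big[\hat\Phi_{t,s+1}(x^\star_{s+1})-\hat\Phi_{t,s+1}\big(x_s^\star+h\hat f_s(x_s^\star)\big)\Big].$$
If $C=1$, then $Q\Sigma=0$ gives $\zeta_{t+1}=Q[\hat x_t+h\hat f_t(\hat x_t)-x_t^\star-hf^{\rm cl}_t(x_t^\star)]$. Thus $\|\zeta_{t+1}\|\le(1-\alpha h)\|\zeta_t\|+h\mu_t$, and (9) holds again.

By Cauchy–Schwarz and Young's convolution inequality, (9) implies
$$\mathbb E\max_t\|\zeta_t\|^2+\mathbb E\sum_th\|\zeta_t\|^2\lesssim\mathsf R_{\rm val}^2. \tag{10}$$

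**Applying Proposition A.1.** The deviation $\delta_t$ lies in the range of $Q$ and obeys
$$\delta_{t+1}=\delta_t+hQ\big[f_t(x_t,u_t)-\hat f_t(\hat x_t)\big].$$
On this subspace define
$$F_t(\delta,v)=Q\big[f_t(x_t^\star+\delta,u_t^\star+v)-f_t(x_t^\star,u_t^\star)\big].$$
Its Jacobians $QA_tQ$ and $QB_t$ inherit (1) and the regularity bounds. By the Lipschitz conditions, the remainder $e_t$ has norm at most $\varepsilon_t:=3M^2(\|\zeta_t\|+\mu_t)$.

Proposition A.1 therefore applies with $\mathcal E\lesssim\mathsf R_{\rm val}$. Put $W'=m^2e^{\lambda T}\mathsf R_{\rm val}$. We may assume $W'\le1$, as the theorem is trivial otherwise. We have
$$\|x_t-x_t^\star\|\le\|\delta_t\|+\|\zeta_t\|,\qquad\|u_t-u_t^\star\|\le\|v_t\|+M\|\zeta_t\|+\mu_t .$$
Hence, in the ideal rollout, $\mathbb P[t_\star<\infty]\lesssim W'$, $\ \mathbb E\max_{t\le H\wedge t_\star}\|x_t-x_t^\star\|\lesssim W'$, and
$$\mathbb E\sum_{t<H\wedge t_\star}h\big(\|x_t-x_t^\star\|^2+\|u_t-u_t^\star\|^2\big)\lesssim W'^2. \tag{11}$$
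Its excess cost is thus $\lesssim W'$. This proves the theorem when $\Sigma=0$.

**Change of measure.** Put $p_t=Px_t$. The real and ideal rollouts are the same causal function of $z$, $x_0$, the probes and $p_1,\dots,p_H$. The recursion
$$x^\star_{t+1}=p_{t+1}+Q\big(x_t^\star+hf_t^{\rm cl}(x_t^\star)\big)$$
makes $x^\star$ a function of these variables too.

Given the past, $p_{t+1}$ is Gaussian with covariance $h\Sigma\Sigma^\top$. Its mean is $p_t+hPf_t(x_t^\star,u_t^\star)$ under the ideal law and $p_t+hPf_t(x_t,u_t)$ under the real law.

Let the *hybrid* law use real transitions for $t<t_\star$ and ideal ones afterwards. By the chain rule and (11),
$$\mathrm{KL}(\text{ideal}\,\|\,\text{hybrid})\le\frac1{2\sigma_\Sigma^2}\,\mathbb E_{\rm ideal}\sum_{t<H\wedge t_\star}h\|f_t(x_t,u_t)-f_t(x_t^\star,u_t^\star)\|^2\lesssim\frac{W'^2}{\sigma_\Sigma^2}.$$
By Pinsker's inequality, these two laws are $O(W'/\sigma_\Sigma)$ apart in total variation. The hybrid and real laws agree until $t_\star$, so their distance is at most $\mathbb P_{\rm hybrid}[t_\star<\infty]\lesssim W'(1+1/\sigma_\Sigma)$. Costs lie in $[0,1]$, so the theorem follows. ∎

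## C Proof of the Lower Bound, Theorem 2.A

### C.1 The Embedded Regression Problem

As in SPJ, a noiseless regression problem supplies the first error. In all three lower bounds, $x_0=0$ and $z$ is uniform on $[0,1]$. Let $\mathcal C_d$ be the set of $C^2$ maps $g:[0,1]\to\mathbb R^d$ with $\|g\|,\|g'\|,\|g''\|\le1$. The demonstrations will be equivalent to a sample $(z_i,g(z_i))_{i\le n}$ with $g\in\mathcal C_d$.

**Lemma C.1.** *(a) Any interpolant $\hat g\in\mathcal C_d$ of the sample has $\mathbb E\|\hat g(z)-g(z)\|^2\le120n^{-4}$.*

*(b) There are a prior on $\mathcal C_d$ and an event of probability at least $1/4$, determined by $z,z_1,\dots,z_n$, with the following property. On this event, given the sample and $z$, the value $g(z)$ is uniform on the sphere of radius $\epsilon=c_0n^{-2}$, where $c_0>0$ is universal.*

*Proof.* (a) The case $n=1$ is trivial. Otherwise, let $r$ be the distance from $z$ to its second-nearest sample point. The remainder formula for linear interpolation, applied to each one-dimensional projection of $\hat g-g$, gives $\|\hat g(z)-g(z)\|\le r^2$. The variable $r$ is stochastically dominated by the second smallest of $n$ uniform variables, whose fourth moment is at most $120n^{-4}$.

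(b) Split $[0,1]$ into $2n$ equal cells. On each cell, let $g$ be $\epsilon$ times an independent uniform unit vector times a smooth bump that equals $1$ on the middle half of the cell. For small $c_0$, we have $g\in\mathcal C_d$. Take the event that $z$ falls in the middle half of a cell containing no sample point. ∎

In each lower bound we place a prior on the instance and condition on this event, the sample, $z$, and all randomness of the algorithm and policy. The policy is then a deterministic function of the state history. A probability bound under the prior implies the same bound for some instance.

### C.2 Construction

Set
$$\vartheta=\min\Big\{\frac1{10},\frac\eta{15a},2a\Big\},\qquad\tau=\frac\vartheta{2a}\le1,\qquad h_0=\min\{\vartheta\tau,1/\alpha\}.$$
Choose smooth weights $\psi_j$ on $[0,\infty)$, for $j\ge0$, such that:

- $\sum_j\psi_j^2=1$ and $|\psi_j'|=O(1/(\vartheta\tau))$;
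- $\psi_j$ vanishes outside $I_j=[j\tau,(j+1+\vartheta)\tau)$.

A sine–cosine crossfade on each overlap achieves this. Note that $\psi_0=1$ on $[0,\tau]$. Let $\varphi$ be smooth and $[0,1]$-valued, equal to $1$ on $[0,\tau/2]$ and to $0$ on $[\tau,\infty)$.

An instance is indexed by $g\in\mathcal C_d$ and orthogonal matrices $O_0,O_1,\dots$. For $u=(u^0,u^1)\in\mathbb R^d\times\mathbb R^d$, define
$$B_tu=\sigma\sum_j\psi_j(th)\,O_ju^{j\bmod2},\qquad\bar u_t=\varphi(th)\,(g(z),0),$$
$$f_t(x,u)=ax+B_t(u-\bar u_t),\qquad\pi_t^\star(x)=\bar u_t-\frac{a+\alpha}{\sigma^2}B_t^\top x .$$
These maps depend on the step only through the physical time $th$.

We have $B_tB_t^\top=\sigma^2I$ and $\|B_{t+1}-B_t\|=O(\sigma h/(\vartheta\tau))$, which gives all the structural claims. The expert trajectory is $x_t^\star=0$, $u_t^\star=\bar u_t$, so it does not depend on the $O_j$. Any instance whose regression function interpolates the sample satisfies Definition 2.3(a), by Lemma C.1(a).

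### C.3 The Compounding Error Argument

Draw the $O_j$ independently from Haar measure, and condition as in Section C.1. The vector $w=O_0g(z)$ is uniform on the sphere of radius $\epsilon$ and independent of all the $O_j$. Condition on it as well. Define
$$\Phi_t=h\sigma\sum_{i\ge t}(1+ah)^{t-1-i}\varphi(ih),\qquad y_t=x_t-\Phi_tw .$$
Then
$$y_{t+1}=(1+ah)y_t+hB_tu_t,\qquad\|y_0\|\ge\tfrac12\sigma\tau e^{-a\tau}\epsilon,\qquad y_H=x_H .$$

**Queries.** Call $O_j$ *active* at step $t$ if $th\in I_j$. At each step, for each active $O_j$, choose a unit vector $e$ orthogonal to all earlier queries to $O_j$, such that $u_t^{j\bmod2}$ lies in the span of $e$ and those queries. Reveal the answer $O_je$. The answers determine the state history.

Let $S_j$ be the span of the answers from $O_j$. Multiplying $O_j$ on the left by an orthogonal map that fixes $S_j$ pointwise preserves both its law and the history. Hence each new answer is conditionally uniform on the unit sphere of $S_j^\perp$.

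Let $S$ be the sum of the $S_j$ over active $j$. At most two matrices are active at once, each for at most $2\tau/h+1$ steps. The assumptions on $h$ give $10\le\tau/h\le\vartheta d$. So $p:=\dim S^\perp$ always satisfies
$$p-3\ge d-4\tau/h-5\ge(1-5\vartheta)d .$$
At most $T/\tau$ overlaps begin before time $T$, and each contains at most $2\vartheta\tau/h$ steps. The total number of queries is therefore at most $(1+2\vartheta)H$.

**The potential.** Let $D=\operatorname{dist}(y,S)$, which is initially $\|y_0\|$. It changes in three ways.

1. When a matrix becomes inactive, $S$ shrinks and $D$ does not decrease.
2. When a query is answered, the projection of the answer onto $S^\perp\subseteq S_j^\perp$ has a uniformly random direction. So $D^2$ is multiplied by a $\mathrm{Beta}(\frac{p-1}2,\frac12)$ variable, whose reciprocal has mean $1+\frac1{p-3}$.
3. When the state is updated, $B_tu_t\in S$. So $D$ is multiplied by exactly $1+ah$.

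Therefore
$$\mathbb E\,\|x_H\|^{-2}\le\|y_0\|^{-2}(1+ah)^{-2H}\exp\Big(\frac{(1+2\vartheta)H}{(1-5\vartheta)d}\Big).$$
Now use $\log(1+ah)\ge ah(1-\vartheta)$, $\ \frac{1+2\vartheta}{1-5\vartheta}\le1+14\vartheta$ and $\frac1{2dh}\le a$. By Markov's inequality, with conditional probability at least $3/4$,
$$\|x_H\|\ge\tfrac12\|y_0\|\exp\Big(\Big(a-\frac1{2dh}-15\vartheta a\Big)T\Big).$$
Since $15\vartheta a\le\eta$, Definition 2.3(b) holds with $t_0=0$ and probability at least $3/16$. ∎

## D Proof for Experts with Overshoot, Theorem 4

**Construction.** Choose $\gamma\in(0,1]$ with $(1+\gamma)^2\le C$. Put $\phi=\arctan\gamma$, $\alpha=\frac1{16}\log(1+\gamma^2)$ and $\rho=1-\alpha h$. The state lies in $\mathbb C^2$ and the input in $\mathbb C$. We describe the system in the rescaled variables $\bar x_t=\rho^{-t}x_t=(p_t,q_t)$ and $\bar u_t=\rho^{-t}u_t$.

An instance is indexed by $g\in\mathcal C_2$ and unit complex numbers $\omega_1,\omega_2,\dots$. For $j\ge1$, define
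$$S_j(r)=\begin{pmatrix}1&0\\ r\gamma\omega_j&1\end{pmatrix},\qquad R_j(r)=\begin{pmatrix}\cos r\phi&-\bar\omega_j\sin r\phi\\ \omega_j\sin r\phi&\cos r\phi\end{pmatrix},\qquad U_j(r)=R_j(r)S_j(-r).$$
Let $U_0(r)$ be the real rotation by angle $r\pi/2$.

Cycle $j\ge0$ consists of a *stance* phase followed by a *flight* phase, each of unit duration. Let $\chi$ rise smoothly from $0$ to $1$ over a phase, with all derivatives vanishing at both ends. Write $\chi_t,\chi_{t+1}$ for its values at the two ends of step $t$.

- **Stance.** The dynamics are $\bar x_{t+1}=\bar x_t+(\chi_{t+1}-\chi_t)(0,\bar u_t)$. The expert plays $\bar u_t=g(z)$ if $j=0$, and $\bar u_t=\gamma\omega_jp_t$ otherwise.
- **Flight.** The input has no effect, and the expert plays $0$. The dynamics are
$$\bar x_{t+1}-o_{t+1}=U_j(\chi_{t+1})U_j(\chi_t)^{-1}(\bar x_t-o_t),$$
where $o_t=(0,(1-\chi_t)g(z))$ if $j=0$, and $o_t=0$ otherwise.

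**Regularity and stability.** The resulting $f_t$ is affine with universally bounded Jacobian, and $\|B_{t+1}-B_t\|=O(h)$.

Measured from the start of cycle $j\ge1$, the closed-loop transition matrix is $S_j(\chi)$ in stance and $R_j(\chi)S_j(1-\chi)$ in flight. It is unitary at the end of the cycle, and it is unitary throughout cycle $0$. So the transition matrix from time $0$ and its inverse both have norm at most $1+\gamma$. Undoing the rescaling shows that the expert is $(C,\alpha)$-stable.

The expert is at the origin from time $2$ onward, and its demonstrations depend only on $g$. In cycle $0$, its action and drift are linear in $(x,g(z))$ with bounded coefficients. Lemma C.1(a) thus gives Definition 2.3(a). We take $t_0=2/h$.

**Compounding.** Draw the $\omega_j$ independently and uniformly, and condition as in Section C.1. Let $(p^{(j)},q^{(j)})$ be the learner's rescaled state at the end of stance $j$. The coordinate $p$ is constant during stance.

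The value $q^{(0)}$ does not depend on $g(z)$. By symmetry, $|p^{(1)}|=|q^{(0)}-g(z)|\ge\epsilon$ with probability at least $1/2$. For $j\ge1$, the pair $(p^{(j)},q^{(j)})$ is independent of $\omega_j$, and
$$p^{(j+1)}=\sqrt{1+\gamma^2}\;p^{(j)}-\bar\omega_j\sin\phi\;q^{(j)} .$$
Factoring out the larger of the two terms gives
$$\log|p^{(j+1)}|\ge\log|p^{(j)}|+8\alpha+X_j .$$
Here, given the past, $X_j$ is distributed as $\log|1+r\omega|$ for some $r\in[0,1]$ and a uniform unit $\omega$. Its Fourier series shows that it has mean zero and variance $\frac12\sum_{i\ge1}r^{2i}/i^2<1$.

Let $J=\lfloor T/2\rfloor-1$. By Chebyshev's inequality, $\sum_{j\le J}X_j\ge-2\sqrt J$ with probability at least $3/4$, conditionally on cycle $0$. Since $\rho\ge e^{-2\alpha h}$, the state at time $2(J+1)$ then has norm at least
$$\epsilon\exp\big(8\alpha J-2\sqrt J-4\alpha(J+1)\big)\ge c\,\epsilon\,e^{\alpha T}.$$
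The overall probability is at least $\frac14\cdot\frac12\cdot\frac34>\frac1{16}$. ∎

## E Proof for Simple Policies, Theorem 5

Take $\varphi$ as in Section C.2, with $\tau=1$. For $g\in\mathcal C_1$ and $\omega\in\{\pm1\}$, let
$$f_t(x,u)=x+\omega\big(u-\varphi(th)g(z)\big),\qquad\pi_t^\star(x)=\varphi(th)g(z)-2\omega x .$$
The closed-loop drift is $-x$, the expert stays at $0$, and the demonstrations do not depend on $\omega$. Lemma C.1(a) gives Definition 2.3(a).

Draw $\omega$ uniformly and condition as in Section C.1, which fixes the policy's noise. Four equally likely trajectories $x^{\omega,\pm}$ remain, according to $\omega$ and the sign of $g(z)=\pm\epsilon$. Let $r=1/(4L')$. If any of the four leaves $[-r,r]$, it incurs cost at least $r$. Suppose none does.

The differences $D_t^\omega=\omega(x_t^{\omega,-}-x_t^{\omega,+})$ start at zero and satisfy
$$D^\omega_{t+1}=(1+h+h\omega k_t^\omega)D_t^\omega+2h\varphi(th)\epsilon,$$
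where $k_t^\omega$ is a value of $\mu_t'$ on $[-r,r]$. Each multiplier is at least $1-hL'\ge e^{-2hL'}$. So at step $\lceil1/h\rceil$, both differences are at least $\epsilon e^{-4L'}$.

Since $|k_t^+-k_t^-|\le2L'r=\frac12$, the product of the two multipliers is at least
$$1+\tfrac32h-h^2(1+L')^2\ \ge\ 1+h\ \ge\ e^{h/2}.$$
Hence $\max_\omega D_H^\omega\ge\epsilon e^{-4L'}e^{(T-2)/4}$, and one of the four trajectories ends at least half this far from the origin.

In either case, the cost with $t_0=0$ is at least $c\min\{1,n^{-2}e^{T/4}\}$ with probability at least $\frac14\cdot\frac14$. ∎
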